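# The Price of Fractional Coloring in Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ralaivola & Amini (2015) bound the uniform deviation of the empirical AUC by a local fractional Rademacher complexity. We determine how much this can lose, for the 0–1 ranking loss and arbitrary classes of scoring functions. With $n$ examples of each label, the complexity is at most a constant times the *cube root* of the expected two-sided deviation, plus $O(\sqrt{\log n/n})$, and the cube root is attained. If the deviation is $O(n^{-\alpha})$ at all sample sizes, with $0<\alpha\le 1/2$, the complexity is $O(n^{-\alpha/(1+\alpha)}\log n)$. For each $\alpha<1/2$, a class of Hölder scores attains this exponent. Finally, for each $n\ge2$ we give a class whose level sets have VC dimension at most two and whose local complexity, for the excess loss, is $\Omega(n^{-1/2})$ at every radius.

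## 1. Introduction

The coloring method splits dependent variables into independent sets and takes a separate supremum over the function class on each set. In bipartite ranking, it replaces the $n_+n_-$ training pairs by matchings. We ask how much larger the supremum over a matching can be than the supremum over all pairs. The answer limits what any other analysis can gain over the complexity term in the ranking bound of Ralaivola & Amini (2015).

**Related Works.** Averaging over matchings goes back to Hoeffding (1963) and was extended to dependency graphs by Janson (2004). Usunier et al. (2006) derived the fractional Rademacher complexity from it. Ralaivola & Amini (2015) localized this complexity and suggested that it might lead to fast rates for ranking. Shao & Wu (2025) developed the corresponding fixed-point bounds and applied them to Lipschitz losses.

Clémençon et al. (2008) observed that independent pairs overstate the variance of a U-statistic. Clémençon et al. (2016) showed that $O(n)$ pairs nevertheless preserve the usual rate when the *pair losses* form a VC class. Uniform convergence over all pairs requires only that the sections of the losses have bounded VC dimension (Livni & Mansour, 2019; see also Cai & Daskalakis, 2017). Closest to our question, Holzman et al. (2026) use permutation graphs to show that an average over independent pairs can fail completely while the average over all pairs is accurate. So for general pair losses the coloring bound has no converse. We know of no earlier converse for ranking losses.

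**Contributions.** All results concern the 0–1 ranking loss. Let $W$ be the expected two-sided uniform deviation and $\mathcal R_n$ the fractional Rademacher complexity, where $n=n_+\le n_-$.

First, for every class and all distributions,
$$\frac W2\le \mathcal R_n\le C\Big(\frac{n_-}{n_+}W\Big)^{1/3}+C\sqrt{\frac{\log 2n}{n}} .$$
The cube-root term is sharp up to a constant, including its dependence on $n_-/n_+$ (Theorems 1 and 3). At a given balanced sample size, a true deviation of $n^{-1/2}$ may thus be reported as $n^{-1/6}$, but never as anything of larger order.

Second, consider a fixed class and balanced samples of growing size. A rate $n^{-\alpha}$ with $\alpha\le1/2$ becomes at worst $n^{-\alpha/(1+\alpha)}\log n$, and the exponent is sharp for $\alpha<1/2$ (Theorems 2 and 4). In this range, coloring costs in the worst case a factor $1/\varepsilon$, up to logarithms, in the sample size needed for accuracy $\varepsilon$.

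Third, when only the VC dimension $d\ge2$ of the level sets is known, the fixed point of the local complexity can be of order $\sqrt{d/n}$ or larger. Under a Bernstein condition the true excess risk is $O(d\log n/n)$ (Section 5.3).

**Organization of the paper.** Section 2 defines the two quantities, and Section 3 expresses them through families of linear orders. Section 4 proves the converse inequalities. Section 5 constructs the extremal classes.

## 2. Statement of the Problem

Let $X_1,\dots,X_{n_+}\sim D_+$ and $Y_1,\dots,Y_{n_-}\sim D_-$ be independent, with $n\doteq n_+\le n_-$. For $f$ in a class $\mathcal F$ of real-valued scoring functions, put
$$e_f(x,y)\doteq\mathbb I_{f(x)<f(y)},\qquad \hat R(f)\doteq\frac1{n_+n_-}\sum_{i,j}e_f(X_i,Y_j),$$
$R(f)\doteq\mathbb E\hat R(f)$ and $\Delta\doteq\hat R-R$. With the seminorm $\|\Phi\|\doteq\sup_{\mathcal F}\Phi-\inf_{\mathcal F}\Phi$, the two-sided deviation is
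$$W\doteq\mathbb E\|\Delta\| .$$
It satisfies $W/2\le\mathbb E\sup_f|\Delta(f)|\le W+n^{-1/2}$. We write $W_k$ for its value when $n_+=n_-=k$.

Ralaivola & Amini (2015) cover the pairs by $n_-$ matchings of size $n$. For this cover the fractional Rademacher complexity equals
$$\mathcal R_n\doteq\frac2n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\xi_i\,e_f(X_i,Y_i),$$
where the $\xi_i$ are independent random signs. No other cover by matchings does better. It gives a weighted average of the $\mathcal R_k$ with $k\le n$, and $\mathcal R_k$ is nonincreasing in $k$ by Jensen's inequality.

Splitting and symmetrization give $W\le2\mathcal R_n$. We look for inequalities in the other direction.

The *local* complexity, which is the leading term of their Proposition 4, is $\mathcal R_n$ for the subclass on which the loss has variance at most $r$. The loss may be $e_f$ or an excess loss $e_f-e_{f^*}$; for a given class, subtracting $e_{f^*}$ changes neither $W$ nor $\mathcal R_n$. Since $\mathcal F$ is arbitrary, our upper bounds apply to each of these subclasses.

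## 3. Notation and Background Results

### 3.1. Notation

The letter $C$ denotes absolute constants. Suprema and the random families of orders below are assumed measurable.

Let $V=V_+\sqcup V_-$ consist of $n$ *positives* and $n$ *negatives*. An *order* is a bijection $o:V\to[2n]$. For $x\in V_+$ and $y\in V_-$, let $A_o(x,y)\doteq\mathbb I_{o(x)<o(y)}$. For $z\in V$, let $p_o(z)\in[n]$ be the rank of $z$ among the points of its own label. Let $u_o(z)$ be the number of points of the other label that precede it.

Let $(x_k)_{k\le n}$ and $(y_k)_{k\le n}$ be independent uniform enumerations of $V_+$ and $V_-$. For a nonempty family $\mathcal O$ of orders, define
$$\rho(\mathcal O)\doteq\frac1n\mathbb E\max_{o\in\mathcal O}\sum_{k=1}^n\xi_kA_o(x_k,y_k),\qquad 
\beta(\mathcal O)\doteq\frac1{n^2}\mathbb E\max_{o\in\mathcal O}\sum_{z\in V}\xi_zu_o(z).$$
The second quantity is essentially the AUC complexity of Usunier et al. (2005).

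### 3.2. From Scoring Functions to Orders

Index $X_1,\dots,X_n$ by $V_+$ and $Y_1,\dots,Y_n$ by $V_-$. Each $f$ orders $V$ by increasing score, with ties resolved by putting negatives first and then by index. For this order, $A_o$ agrees with $e_f$. Let $\mathcal O_{\mathcal F}$ be the resulting random family.

**Lemma 1.**

1. $\mathcal R_n=2\,\mathbb E\rho(\mathcal O_{\mathcal F})$.
2. $W_n\le2(n_-/n_+)W$.
3. *If $\|R\|\le1/n$, then $\mathbb E\beta(\mathcal O_{\mathcal F})\le8W_n+2n^{-3/2}$.*

*Proof.* The first claim follows from exchangeability. For $I\subseteq[n_+]$, let
$$\Delta_I(f)\doteq\frac1{n_+n_-}\sum_{i\in I}\sum_j\big(e_f(X_i,Y_j)-R(f)\big).$$
Then $\Delta_I=\mathbb E[\Delta\mid X_I,Y]-(1-|I|/n_+)\mathbb E[\Delta\mid Y]$, so $\mathbb E\|\Delta_I\|\le2W$ by Jensen's inequality. The same holds for a subset of the negatives. Taking the first $n$ negatives gives the second claim.

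For the third, take $n_-=n$ and $I=\{i:\xi_i=1\}$. Then
$$\frac1{n^2}\sum_i\xi_i\sum_je_f(X_i,Y_j)=\Delta_I(f)-\Delta_{I^c}(f)+\frac{R(f)}n\sum_i\xi_i .$$
This process is centered. Its expected supremum is therefore at most its expected seminorm, which is at most $4W_n+n^{-3/2}$. The same bound holds with signs on the negatives. It remains to note that $u_o(x)=n-\sum_yA_o(x,y)$ and $u_o(y)=\sum_xA_o(x,y)$. □

## 4. Converse Inequalities

### 4.1. Sparse Points and Reversed Pairs

Diaconis & Graham (1977) bound the number of inversions between two permutations by their total displacement. We need a bipartite version that counts the pairs reversed by *any* member of a family. Such a bound fails where a long run of negatives meets a long run of positives, because any pair can be brought to the junction and reversed at little cost. The following definition isolates this obstruction.

**Definition 1.** Fix $\lambda\in(0,1]$. A point is *sparse* in $o$ if it lies in an interval of $o$ in which its own label has proportion less than $\lambda$.

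**Lemma 2.** *An order has at most $8\lambda n$ sparse points.*

*Proof.* Consider the intervals in which positives have proportion less than $\lambda$. A minimal subfamily with the same union covers each point at most twice. Its total length is thus at most $4n$, and it contains at most $4\lambda n$ positives. The same argument applies to negatives. □

**Lemma 3 (Reversal Lemma).** *Let $\mathcal N$ be a family of orders containing $o_0$, and write $u_0=u_{o_0}$, $p_0=p_{o_0}$. Put*
$$\omega(z)\doteq\max_{o\in\mathcal N}|u_o(z)-u_0(z)|,\qquad\Omega\doteq\sum_{z\in V}\omega(z).$$
*Let $D$ be the set of $(x,y)\in V_+\times V_-$ such that $A_o(x,y)\ne A_{o_0}(x,y)$ for some $o\in\mathcal N$ in which neither $x$ nor $y$ is sparse. Then $|D|\le12\,\Omega/\lambda$.*

*Proof.* Let $z^o$ be the point with the same label as $z$ and with $p_o(z^o)=p_0(z)$. Put
$$\theta(z)\doteq\max_{o\in\mathcal N}|u_o(z^o)-u_0(z)|,\qquad\psi\doteq\omega+\theta .$$
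Within the label of $z$, the number $u_o(z^o)$ is the $p_0(z)$-th smallest value of $u_o$. For every $o\in\mathcal N$, including $o_0$, it lies between the corresponding order statistics of $u_0-\omega$ and $u_0+\omega$. Summing the gaps between these order statistics gives $\sum\theta\le2\Omega$, hence $\sum\psi\le3\Omega$.

By symmetry of the labels, it suffices to show that at most $6\Omega/\lambda$ pairs $(x,y)\in D$ have $x$ before $y$ in $o_0$. Take such a pair and a witness $o$. The interval of $o_0$ from $x$ to $y$ contains
$$a\doteq u_0(y)-p_0(x)+1\ge1\ \text{ positives},\qquad b\doteq p_0(y)-u_0(x)\ge1\ \text{ negatives}.$$
We claim that
$$a\le\omega(y)+\psi(x)/\lambda,\qquad b\le\omega(x)+\psi(y)/\lambda.\tag{1}$$

For the first inequality, we may assume $a>\omega(y)$. Then $u_o(y)\ge u_0(y)-\omega(y)\ge p_0(x)$, so $x^o$ precedes $y$ in $o$. The interval of $o$ from $x^o$ to $y$ contains $u_o(y)-p_0(x)+1\ge a-\omega(y)$ positives. Since $y$ precedes $x$ in $o$, the number of negatives in this interval is
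$$p_o(y)-u_o(x^o)\le u_o(x)-u_o(x^o)\le\psi(x).$$
As $y$ is not sparse, $\psi(x)\ge\lambda(a-\omega(y))$, as required. The second inequality follows by reversing all orders and exchanging the labels. This preserves $\omega$, $\theta$ and sparseness, and exchanges $a$ with $b$.

If $b\le a$, then (1) gives $a\le2\omega(y)$ or $b\le a\le2\psi(x)/\lambda$. The case $a\le b$ is symmetric. In all cases,
$$a\le2\psi(y)/\lambda\quad\text{or}\quad b\le2\psi(x)/\lambda .$$
Given $y$, the positive integer $a$ determines $x$. Given $x$, the positive integer $b$ determines $y$. The number of pairs is therefore at most $(2/\lambda)\sum\psi\le6\Omega/\lambda$. □

### 4.2. The Cube-Root Law

We replace signed pairs by signed points one at a time, as in the proof of the contraction principle (Ledoux & Talagrand, 1991). Here the points receive rare but large weights, and sparse points are penalized.

**Proposition 1.** *Every nonempty family of orders satisfies $\rho(\mathcal O)\le180\,\beta(\mathcal O)^{1/3}$.*

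*Proof.* Fix $\lambda\in(0,1]$, and set $K\doteq192/\lambda^2$ and $h\doteq\lceil n/2\rceil$. For $k\le h$, take a uniform point $z_k\in V$, a Bernoulli($\lambda$) variable $\delta_k$ and a sign $\xi'_k$, all independent of one another and of the signed pairs. Define
$$P_k(o)\doteq\xi_kA_o(x_k,y_k)-\mathbb I_{x_k\text{ or }y_k\text{ is sparse in }o},\qquad Q_k(o)\doteq\frac Kn\,\delta_k\xi'_k\,u_o(z_k).$$

Fix $k$, and condition on the variables that define
$$\Phi\doteq\sum_{i<k}P_i+\sum_{k<i\le h}Q_i .$$
Let $o_0$ maximize $\Phi$ over $\mathcal O$. Apply Lemma 3 to $\mathcal N\doteq\{o\in\mathcal O:\Phi(o)>\Phi(o_0)-1\}$.

The quantity $\Phi(o)+P_k(o)-\Phi(o_0)-\xi_kA_{o_0}(x_k,y_k)$ is always at most $1$. It can be positive only if $o\in\mathcal N$, neither point is sparse in $o$, and $o$ reverses the pair. In that case $(x_k,y_k)\in D$. Conditionally, this pair is uniform among $(n-k+1)^2\ge n^2/4$ pairs, so
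$$\mathbb E\max(\Phi+P_k)\le\Phi(o_0)+\frac{4|D|}{n^2}\le\Phi(o_0)+\frac{48\,\Omega}{\lambda n^2}.\tag{2}$$

Next suppose that $\delta_k=1$ and $z_k=z$, and choose $o\in\mathcal N$ attaining $\omega(z)$. Evaluate $\Phi+Q_k$ at $o$ for the favorable value of $\xi'_k$, and at $o_0$ for the other value. The average is at least $\Phi(o_0)+\frac12(K\omega(z)/n-1)$. Averaging over $z_k$ and $\delta_k$ gives
$$\mathbb E\max(\Phi+Q_k)\ge\Phi(o_0)+\frac{\lambda K\Omega}{4n^2}-\frac\lambda2.\tag{3}$$

Since $\lambda K/4=48/\lambda$, replacing $P_k$ by $Q_k$ lowers the expected maximum by at most $\lambda/2$. We do this for $k=h,\dots,1$. The matched points are distinct, so by Lemma 2 the penalties total at most $8\lambda n$. Hence
$$\mathbb E\max_o\sum_{k\le h}\xi_kA_o(x_k,y_k)\le\frac{17}2\lambda n+\mathbb E\max_o\sum_{k\le h}Q_k(o).\tag{4}$$

Split the indices with $\delta_k=1$ into three groups, according to whether $z_k$ appears among them for the first time, the second time, or later. In each of the first two groups the points are distinct. By Jensen's inequality, each of these groups contributes at most $Kn\beta(\mathcal O)$. The third group has expected size at most $\binom h3\lambda^3/(2n)^2\le\lambda^3n/24$, and each of its terms is at most $K$. It therefore contributes at most $8\lambda n$.

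The last $n-h\le h$ signed pairs have expected maximum no larger than the left side of (4). Altogether,
$$\rho(\mathcal O)\le33\lambda+768\,\beta(\mathcal O)/\lambda^2 .$$
Take $\lambda=4\beta(\mathcal O)^{1/3}$ if this lies in $(0,1]$. If it exceeds $1$, use $\rho\le1$. If it is zero, let $\lambda\to0$. □

**Theorem 1 (Cube-Root Law).** *For every class $\mathcal F$, all $D_+,D_-$ and all $n=n_+\le n_-$,*
$$\mathcal R_n\le C\Big(\frac{n_-}{n_+}W\Big)^{1/3}+C\sqrt{\frac{\log2n}n}.$$

*Proof.* Partition $\mathcal F$ into at most $n$ nonempty classes $\mathcal F_j$, on each of which $R$ varies by at most $1/n$. Let $Z_j\doteq\frac1n\sup_{\mathcal F_j}\sum_i\xi_ie_f(X_i,Y_i)$. Lemma 1, Proposition 1 and Jensen's inequality give
$$\mathbb EZ_j\le180\,(8W_n+2n^{-3/2})^{1/3}.$$
Changing one triple $(\xi_i,X_i,Y_i)$ changes $Z_j$ by at most $2/n$, so $Z_j-\mathbb EZ_j$ is sub-Gaussian with variance factor $1/n$. By Lemma 5,
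$$\mathcal R_n/2=\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+\sqrt{2\log n/n}.$$
Finally, apply the second claim of Lemma 1. □

In particular, $W_n\to0$ if and only if $\mathcal R_n\to0$, for any class and any pair of distributions. An additive term of order $n^{-1/2}$ is unavoidable: if $f$ strictly separates the labels, then $\{f,-f\}$ has $W=0$ and $\mathcal R_n\asymp n^{-1/2}$.

### 4.3. Rates for a Fixed Class

Theorem 1 uses the deviation at a single sample size. Control at smaller sample sizes gives more, because it yields brackets. Qualitative passages from distribution-free uniform convergence to bracketing are due to Adams & Nobel (2012) and van Handel (2013). We need a quantitative version for orders.

Let $s_1,\dots,s_m,s'_1,\dots,s'_m$ be uniform in $V_+$ and $t_1,\dots,t_m,t'_1,\dots,t'_m$ uniform in $V_-$, all independent. Define
$$w_m(\mathcal O)\doteq\mathbb E\max_{o\in\mathcal O}\frac1{m^2}\sum_{i,j\le m}\big(A_o(s_i,t_j)-A_o(s'_i,t'_j)\big).$$
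Let $\mathrm{Dis}(\mathcal P)$ be the set of pairs $(x,y)$ on which $A_o(x,y)$ is not constant over $o\in\mathcal P$.

**Lemma 4.** *For every $m\ge1$, a nonempty family $\mathcal O$ can be partitioned into at most $(2n)^{Cm}$ parts $\mathcal P$, each satisfying*
$$|\mathrm{Dis}(\mathcal P)|/n^2\le w_m(\mathcal O)+4\sqrt{2\log(4n)/m}.\tag{5}$$

*Proof.* We first find one large part by shrinking $\mathcal O$ at random. Put $\tau\doteq1/(8n^2)$. To *prune* the current family, repeat the following while possible: find $z\in V$ and $k\in[2n]$ such that the orders with $o(z)=k$ form a proportion in $(0,\tau)$, and delete those orders.

Reveal the $4m$ random points one at a time, pruning before each. When the point is an $s_i$ or a $t'_j$, keep only the orders that give it the lowest position it has in the current family. When it is an $s'_i$ or a $t_j$, keep those that give it the highest. Let $\mathcal P$ be the final family.

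Each revealed point retains a proportion at least $\tau$. Each of the $4n^2$ pairs $(z,k)$ is pruned at most once in the whole process. Thus, for every outcome,
$$|\mathcal P|\ge(1-\tau)^{4n^2}\tau^{4m}|\mathcal O|\ge\tfrac12\tau^{4m}|\mathcal O|.\tag{6}$$

Let $\mathrm{lo}(z)$ and $\mathrm{hi}(z)$ be the lowest and highest positions of $z$ over $\mathcal P$. Let $\mathrm{lo}_i(z)$ be its lowest position just before $s_i$ is revealed. Fix $o\in\mathcal P$. Then $o(s_i)=\mathrm{lo}_i(s_i)$, and $\mathrm{lo}_i\le\mathrm{lo}$ because the families decrease. For each $k$, the variables
$$\mathbb I_{\mathrm{lo}_i(s_i)\le k}-\tfrac1n\big|\{x\in V_+:\mathrm{lo}_i(x)\le k\}\big|,\qquad i\le m,$$
are martingale differences bounded by $1$. By the Azuma–Hoeffding bound and Lemma 5, there is a variable $\eta_1\ge0$ with $\mathbb E\eta_1\le\sqrt{2\log(4n)/m}$ such that, for all $k$,
$$\tfrac1m|\{i:o(s_i)\le k\}|\ge\tfrac1n|\{x\in V_+:\mathrm{lo}(x)\le k\}|-\eta_1 .$$
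The same inequality holds for $(t'_j)$, with $V_-$ in place of $V_+$. For $(s'_i)$ and $(t_j)$ it holds in the opposite direction, with $\mathrm{hi}$ in place of $\mathrm{lo}$. Call these three errors $\eta_2,\eta_3,\eta_4$.

For independent integer variables $S,T$ with distribution functions $F,G$, we have $\mathbb P(S<T)=\mathbb EF(T-1)=1-\mathbb EG(S)$. We can therefore substitute the four inequalities one at a time, which gives
$$\frac1{m^2}\sum_{i,j}\big(A_o(s_i,t_j)-A_o(s'_i,t'_j)\big)\ge\frac1{n^2}\sum_{x,y}\big(\mathbb I_{\mathrm{lo}(x)<\mathrm{hi}(y)}-\mathbb I_{\mathrm{hi}(x)<\mathrm{lo}(y)}\big)-\sum_{l=1}^4\eta_l .$$
Each difference of indicators is nonnegative and equals $1$ on $\mathrm{Dis}(\mathcal P)$. Taking expectations shows that some outcome satisfies (5).

Remove that part and repeat, noting that $w_m$ cannot increase. By (6) and $|\mathcal O|\le(2n)!$, the family is exhausted after at most $1+2\tau^{-4m}\log((2n)!)\le(2n)^{Cm}$ rounds. □

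**Theorem 2.** *Let $0<\alpha\le1/2$ and $B\ge1$. If $W_k\le Bk^{-\alpha}$ for all $k\le n$, then*
$$\mathcal R_n\le CB\,n^{-\alpha/(1+\alpha)}\log2n .$$

*Proof.* We may assume $n\ge3$. Put $\Lambda\doteq\log2n$, and let $m$ be the largest power of two not exceeding $\frac12n^{1/(1+\alpha)}$. Below, $k$ ranges over $1,2,4,\dots,m$, so that $2k\le n$ and $k/n\le k^{-\alpha}$.

The $4k$ draws defining $w_k$ can be coupled with draws without replacement so that each differs with probability at most $2k/n$. Changing one draw changes the maximum by at most $1/k$. The draws without replacement give two independent training samples. Hence
$$\mathbb Ew_k(\mathcal O_{\mathcal F})\le W_k+8k/n .$$

Partition $\mathcal O_{\mathcal F}$ by Lemma 4 with parameter $k$, before drawing the matching $(x_i,y_i)_{i\le n}$. Let $M_k$ be the largest number of matched pairs in a set $\mathrm{Dis}(\mathcal P)$ of this partition. Lemma 6 gives
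$$\mathbb EM_k\le C\Big(nW_k+k+n\sqrt{\Lambda/k}+k\Lambda\Big)\le CB\Lambda\,nk^{-\alpha}.$$

Choose a representative of each part. Let $o_k$ represent the part containing $o$ in the partition with parameter $k$. Then
$$A_o=A_{o_1}+\sum_{k\ge2}(A_{o_k}-A_{o_{k/2}})+(A_o-A_{o_m}).$$
The $k$-th difference has at most $e^{Ck\Lambda}$ possible values, and it is nonzero on at most $M_k+M_{k/2}$ matched pairs. The last term is nonzero on at most $M_m$ matched pairs. Lemma 5 and Jensen's inequality yield
$$n\,\mathbb E\rho(\mathcal O_{\mathcal F})\le C\sqrt{n\Lambda}+C\Lambda\sum_k\sqrt{Bnk^{1-\alpha}}+CB\Lambda nm^{-\alpha}.$$
The sum is geometric with ratio at least $2^{1/4}$, and $\sqrt{nm^{1-\alpha}}\le nm^{-\alpha}$. So the right side is at most $CB\Lambda nm^{-\alpha}$. Since $m\ge\frac14n^{1/(1+\alpha)}$, Lemma 1 concludes the proof. □

## 5. Extremal Classes for Bipartite Ranking

### 5.1. Sharpness of the Cube Root

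The first class is made of the junctions that Definition 1 sets aside.

**Theorem 3.** *For all integers $L,s\ge1$, there are distributions $D_\pm$, a class $\mathcal F$ and $f^*\in\mathcal F$ such that:*

1. *every excess loss $e_f-e_{f^*}$ vanishes almost surely;*
2. *the level sets $\{f\le t\}$, $f\in\mathcal F$, $t\in\mathbb R$, have VC dimension at most $2s$;*
3. *$W\le Ls^2/(n_+n_-)$;*
4. *$\mathcal R_n\ge2Ls/(5n)$ whenever $n\ge sL^2$.*

*In particular, for every integer $L\le\sqrt n$, the choice $s=\lfloor n/L^2\rfloor$ gives*
$$\frac{n_-}{n_+}W\le\frac1{L^3},\qquad\mathcal R_n\ge\frac1{5L}.$$

*Proof.* Take disjoint unit intervals $I_k^+,I_k^-$ for $k\in[L]$, and let $D_\pm$ be uniform on $\bigcup_kI_k^\pm$. A member of $\mathcal F$ is specified by sets $S_k^\pm\subset I_k^\pm$ of at most $s$ points each. It takes the values
$$4k\ \text{ on }I_k^-\setminus S_k^-,\qquad4k+1\ \text{ on }S_k^+,\qquad4k+2\ \text{ on }S_k^-,\qquad4k+3\ \text{ on }I_k^+\setminus S_k^+ .$$
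For $f^*$, all these sets are empty. On positive–negative pairs, $e_f-e_{f^*}$ is the indicator of $\bigcup_kS_k^+\times S_k^-$. This proves claim 1. The sample points are almost surely distinct, so $0\le\Delta(f)-\Delta(f^*)\le Ls^2/(n_+n_-)$ for all $f$, which proves claim 3.

A shattered set must lie in a single block $I_k^-\cup I_k^+$. Among $2s+1$ points of this block, some $s+1$ lie in the same interval, and at least one point remains. A level set containing $s+1$ points of $I_k^+$ contains the whole block. A level set omitting $s+1$ points of $I_k^-$ omits the whole block. This proves claim 2.

Let $B_k$ count the $i\le n$ with $X_i\in I_k^+$, $Y_i\in I_k^-$ and $\xi_i=1$. Put $\min(s,B_k)$ of these pairs into $S_k^+\times S_k^-$. No other matched pair is affected, so
$$\mathcal R_n\ge\frac2n\sum_k\mathbb E\min(s,B_k).$$
The variable $B_k$ is binomial with mean $\mu=n/(2L^2)\ge s/2$. Therefore
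$$\mathbb E\min(s,B_k)\ge s\big(1-\mathbb Ee^{-B_k/s}\big)\ge s\big(1-e^{-\mu/(2s)}\big)\ge s/5,$$
which proves claim 4. The last assertion follows from $n/(2L^2)\le s\le n/L^2$. □

With $n_-=n_+$ and $L\asymp n^{1/6}$, the deviation is $O(n^{-1/2})$ and the complexity is of order $n^{-1/6}$. With $n_-\ge n_+^{3/2}$ and $L=1$, the deviation is still $O(n^{-1/2})$, while the complexity is at least $1/5$.

Null sets are not essential here. Replacing each interval by $M$ equally likely points gives a finite class. As $M\to\infty$, its excess variances tend to zero and claims 3 and 4 hold up to $o(1)$.

The example also shows why a converse must use the two-sided deviation: here $\sup_f(R-\hat R)$ is attained at $f^*$ and has mean zero.

### 5.2. Sharpness of the Rate

**Theorem 4.** *Fix $0<\alpha<1/2$. Let $D_+$ be uniform on $[0,1]^2$ and $D_-$ uniform on $[0,1]\times\{0\}$. Let $\mathcal F$ consist of the functions $f(u,v)=u+g(v)$ with $g(0)=0$ and $|g(v)-g(v')|\le|v-v'|^\alpha$. There is a constant $C_\alpha$ such that, for all $n$,*
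$$W_n\le C_\alpha n^{-\alpha},\qquad\mathcal R_n\ge\tfrac1{50}\,n^{-\alpha/(1+\alpha)}.$$

*Proof.* Fix the sample and $f$. Let $(S,\hat S)$ be an $L_1$-optimal coupling of the true and empirical laws of a positive score. Let $(T,\hat T)$ be an independent such coupling for a negative score. If $\mathbb I_{S<T}\ne\mathbb I_{\hat S<\hat T}$, then $|S-T|\le2|S-\hat S|$ or $|S-T|\le2|T-\hat T|$. Both $S$ and $T$ have densities bounded by $1$, so
$$|\Delta(f)|\le4\,\mathbb E|S-\hat S|+4\,\mathbb E|T-\hat T| .$$

By Kantorovich duality, each expectation is at most the uniform deviation of the corresponding empirical measure over the functions $\phi\circ f$. Here $f\in\mathcal F$, and $\phi$ is 1-Lipschitz on $[-1,2]$ with $\phi(0)=0$. Covering $\phi$ and $g$ separately, Lemma 7 shows that this class has sup-norm entropy $O_\alpha(\varepsilon^{-1/\alpha})$, and then that its expected uniform deviation is $O_\alpha(n^{-\alpha})$. This bounds $W_n$.

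For the lower bound we use the classical bump construction. Let $K\doteq\lceil n^{1/(1+\alpha)}\rceil$ and, for $k\in[K]$,
$$\varphi_k(v)\doteq\operatorname{dist}\Big(v,\ \mathbb R\setminus\big(\tfrac{k-1}K,\tfrac kK\big)\Big)^\alpha .$$
The sum of any subset of these bumps is the $\alpha$-th power of a distance function, so it is an admissible $g$. For a pair $X=(U,V)$, $Y=(U',0)$, adding $\varphi_k$ lowers the loss by one exactly on
$$E_k\doteq\{U<U'\le U+\varphi_k(V)\}.$$
These events are disjoint and have probability $p=\int(\varphi_k-\varphi_k^2/2)$. Since $\int\varphi_k=2^{-\alpha}K^{-1-\alpha}/(1+\alpha)$, we have $1/15\le np\le1$.

Include bump $k$ when exactly one matched pair falls in $E_k$ and its sign is $-1$. This happens with probability $\frac12np(1-p)^{n-1}\ge1/(30e)$, and it raises the signed sum by one. Hence $\mathcal R_n\ge K/(15en)$. □

### 5.3. Consequences for Fast Rates

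Let $d\ge2$ be even and $n\ge d$. Apply Theorem 3 with $s=d/2$ and $L=\lfloor\sqrt{n/s}\rfloor$. The resulting class, which depends on $n$, has level sets of VC dimension at most $d$, and all its excess losses have variance zero. Its local complexity is therefore at least $\frac18\sqrt{d/n}$ *at every radius*. Passing to a star hull can only increase it. So the fixed point of any sub-root majorant is at least $\frac18\sqrt{d/n}$.

The obstruction comes from the coloring. The sectioning argument of Cai & Daskalakis (2017) and Livni & Mansour (2019), applied to relative deviations, gives a fast bound for all such classes.

**Proposition 2.** *Suppose the level sets of $\mathcal F$ have VC dimension at most $d$, where $d\ge1$. For $t>0$, put $\zeta\doteq(d\log(2n+1)+t)/n$, and let $\kappa(f,g)\doteq\mathbb P(e_f\ne e_g)$. With probability at least $1-e^{-t}$, for all $f,g\in\mathcal F$,*
$$|\Delta(f)-\Delta(g)|\le C\big(\sqrt{\kappa(f,g)\,\zeta}+\zeta\big).$$

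*Proof.* Every section of $E\doteq\{e_f=1,e_g=0\}$, in either variable, is a difference of two level sets, possibly strict. By Sauer's lemma, such differences have at most $(k+1)^{2d}$ traces on $k$ points. Let $\hat D_\pm$ be the empirical measures. By Lemma 8, with probability at least $1-e^{-t}$, all these sections $S$ satisfy $|\hat D_\pm(S)^{1/2}-D_\pm(S)^{1/2}|\le C\sqrt\zeta$. The triangle inequality in $L_2(\hat D_-)$ and then in $L_2(D_+)$ gives
$$\big|(\hat D_+\otimes\hat D_-)(E)^{1/2}-(D_+\otimes D_-)(E)^{1/2}\big|\le2C\sqrt\zeta .$$
Since $(D_+\otimes D_-)(E)\le\kappa(f,g)$, the two measures of $E$ differ by $O(\sqrt{\kappa(f,g)\zeta}+\zeta)$. Exchange $f$ and $g$ and subtract. □

Under the Bernstein condition $\kappa(f,f^*)\le B(R(f)-R(f^*))$, with $f^*\in\mathcal F$ and $B\ge1$, an empirical risk minimizer thus has excess risk $O(B\zeta)$. The class above satisfies this condition with $B=1$, and so do its finite versions.

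## 6. Conclusion

For the 0–1 ranking loss and balanced samples, the fractional Rademacher complexity vanishes exactly when the empirical AUC converges uniformly. It can have the wrong polynomial order, but only within fixed limits: a cube root at one sample size, and the change of exponent $\alpha\mapsto\alpha/(1+\alpha)$ for a fixed class with $\alpha<1/2$. Both limits are attained. We do not know whether the logarithms in Theorems 1 and 2 are needed.

## A. Technical Results

**Lemma 5 (Maximal inequality).** *If $Z_1,\dots,Z_N$ satisfy $\mathbb Ee^{\lambda Z_j}\le e^{\lambda^2v/2}$ for all $\lambda>0$, then $\mathbb E\max_jZ_j\le\sqrt{2v\log N}$.*

**Lemma 6.** *Consider $N$ subsets of $V_+\times V_-$, each of size at most $\delta n^2$. The largest number of pairs that one of them shares with a uniform perfect matching has expectation at most $(e\delta n+\log N)/\log2$.*

*Proof.* For one set, the number $M$ of shared pairs satisfies
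$$\mathbb E2^M=\sum_{j=0}^n\mathbb E\binom Mj\le\sum_{j=0}^n\frac{(\delta n^2)^j}{j!}\frac{(n-j)!}{n!}\le e^{e\delta n},$$
because $n!/(n-j)!\ge(n/e)^j$. Sum over the $N$ sets and apply Jensen's inequality. □

**Lemma 7** (van der Vaart & Wellner, 1996, Theorem 2.7.1; Wainwright, 2019, Theorem 5.22)**.** *For $0<\alpha\le1$, a bounded $\alpha$-Hölder ball on a compact interval has sup-norm entropy $O(\varepsilon^{-1/\alpha})$. If a uniformly bounded class has this entropy with $\alpha<1/2$, its expected uniform deviation on $n$ i.i.d. points is $O(n^{-\alpha})$.*

The second statement is Dudley's entropy integral truncated at $n^{-\alpha}$.

**Lemma 8** (Boucheron et al., 2005, Theorem 5.1)**.** *Let a class of sets have shatter coefficients $\mathbb S(\cdot)$, and let $\hat P$ be the empirical measure of $k$ independent draws from $P$. With probability at least $1-2\delta$, every set $S$ in the class satisfies*
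$$|\hat P(S)-P(S)|\le2\sqrt{\max\{P(S),\hat P(S)\}\,\frac{\log\mathbb S(2k)+\log(4/\delta)}k}.$$
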